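# Adaptive Scan Patterns for Atomic Force Microscopy Based on Online Contour Learning: Minimax Duration and the Limit of Rate Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**—How quickly can an Atomic Force Microscope (AFM) cover a sample at resolution $1/N$ while keeping the regulation error below a tolerance $\eta$? This paper determines the worst-case duration over every Hölder class $C^r$, $r\ge1$, up to constant factors. The model has bounded lateral speed and acceleration, a limited vertical tracking speed, samples of bounded slope, height readings accurate to a fixed fraction of $\eta$, and $N\eta\ge1$ in normalised units. A scheme is proposed that learns the shape of each scan line from the previous line. It never exceeds the tolerance, and it attains the optimal order for every $r$ without knowing $r$. The matching lower bound holds even when the sample is known in advance. For a fixed integral-action loop and $\eta=1/N$, the optimal order is $N^{\max\{1+1/(2r),\,2/r\}}$, and the scheme takes time $O(N)$ on each fixed $C^2$ sample with nondegenerate critical points. In the same regime, any preassigned pattern with any scan rate law needs time of order at least $N^2$ on one of two tilted planes.

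## I. Introduction

An AFM forms an image by moving a probe across a sample while a vertical (Z) servo holds the tip-sample force near a set point. The lateral (XY) motion turns the topography into a disturbance for this servo. A faster scan gives a faster disturbance, and hence a poorer image and a greater risk of damage.

Both subsystems have received much attention. Cycloid, spiral and Lissajous patterns ease the demand on the XY actuators [2]–[4], and feedforward from the previous scan line assists the Z servo [5]. Admissible scan velocities have been derived for given feature shapes and feedback bandwidths [6].

The two subsystems can also be coupled by adapting the scan rate. Rule-based laws slow the probe when the Z signals become large [7], [8]. Wang, Ruppert, Manzie, Nešić and Yong [1] instead optimise the rate online. Using the similarity of consecutive lines, they prove that an extremum-seeking controller approximately tracks the best line rate when the number of lines is large. In all these methods, the pattern is fixed before the sample is seen.

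Some patterns do respond to the sample [9]. Local raster scanning keeps the tip on a string-like specimen [10]. The closest earlier method is that of Zhang *et al.* [11], who scan a cell-shaped specimen along its height contours, predict each contour from earlier ones, and assess the result by simulation. The idea of following predicted contours is theirs. To the best of my knowledge, earlier work does not determine how short a safe scan can be when both the pattern and the rate are free.

This paper settles that question, up to constants, for the model in Section II. Firstly, a scheme is constructed that adapts the pattern and respects the error bound at all times on every sample within the slope bound. Secondly, its worst-case duration is shown to have the optimal order on every Hölder class, so prior knowledge of the sample improves the worst case by at most a constant factor. Thirdly, on each fixed generic smooth sample, its duration has the same order as that needed for a flat one. Finally, no preassigned pattern can do the same, whatever its rate law. The lower bounds also cover arbitrary feedforward and learning Z controllers acting through a slew-limited actuator.

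Several known ideas enter the construction. Advancing by small increments under a Lipschitz bound is standard in safe exploration [12]. The line update is a form of iterative learning control [13], applied here to the path. The subdivision resembles that of Plantinga and Vegter [14], and one of the sums in its analysis is estimated by continuous amortisation (see [15]).

Section II formulates the problem. Section III presents the adaptation law and its guarantees. Section IV compares it with rate adaptation, and Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation

### A. System Model

As in [1], let $p(t)\in\mathbb R^2$ be the lateral position of the probe, $f:\mathbb R^2\to\mathbb R$ the topography, and $p_z$ the Z actuator displacement. The topography signal and the regulation error are
$$d(t)=f(p(t)),\qquad e_z=d+p_z .$$
The scan area is scaled to $Q_0=[0,1]^2$. Given a tolerance $\eta>0$, a motion is called *safe* if $|e_z(t)|\le\eta$ for all $t$.

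**Assumption 1.** The XY system can follow exactly those trajectories that have a Lipschitz derivative and satisfy $|\dot p|\le1$ and $|\ddot p|\le1$ almost everywhere. A *scan of duration* $T$ is such a trajectory that is constant for $t\le0$ and for $t\ge T$. Its starting point may be chosen.

Other fixed values of the two limits would only change the constants below.

**Assumption 2.** There are a known response time $t_z>0$ and a known constant $K\ge1$ such that, with $W=\eta/t_z$, the following hold.

- (Z1) Every safe scan satisfies $|d(t)-d(t')|\le K(\eta+W|t-t'|)$ for all $t,t'$.
- (Z2) A scan is safe if $|d(t)-d(t')|\le\eta/K$ whenever $|t-t'|\le t_z$.

Thus $W$ is, up to constants, the vertical speed that can be tracked within the tolerance. The lower bounds use only (Z1), and the upper bounds use only (Z2).

**Example 1.** Let $p_z=-L(s)e_z$ with $L(s)=L_0(s)/s$. Here $L_0$ is a stable proper rational function, possibly multiplied by a delay, and $L_0(0)\ne0$. Suppose the closed loop is exponentially stable and initially at equilibrium. This covers integral and PI control of a stable, strictly proper actuator.

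Write $\|L_0\|_1$ for the peak-to-peak gain. A safe scan has $|\dot p_z|\le\|L_0\|_1\eta$, so (Z1) holds for $K\ge\max\{2,t_z\|L_0\|_1\}$. The impulse response $\kappa$ of $L/(1+L)$ has unit integral, so
$$e_z(t)=\int_0^\infty\kappa(\tau)\,[d(t)-d(t-\tau)]\,d\tau .$$
Hence (Z2) holds for $K\ge\int_0^\infty|\kappa(\tau)|\lceil\tau/t_z\rceil\, d\tau$. With $t_z=1/|L_0(0)|$, the constant $K$ depends on neither $\eta$ nor the time scale of the loop.

**Example 2.** Suppose the actuator obeys the slew limit $|\dot p_z|\le W$. Then (Z1) holds with $K=2$ for *every* Z controller, including one that knows the sample. Property (Z2) is realised by the ideal controller $p_z(t)=-t_z^{-1}\int_{t-t_z}^t d(\tau)\,d\tau$, which respects the slew limit for the signals concerned.

Throughout the paper,
$$\delta=\eta/(100K).$$

**Assumption 3.** The sample $f$ is unknown and 1-Lipschitz. At each time, a reading of $d=e_z-p_z$ is available with an arbitrary error of magnitude at most $\delta$.

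**Remark 1.** Any known slope bound can be scaled to one. In practice, such a bound is supplied by the cone angle of the tip. The proposed scheme uses $f$ only within distance 3 of the centre of $Q_0$, whereas the lower bounds let the probe go anywhere.

### B. Definition of Performance Measure

A scan is *complete* if it passes within distance $1/N$ of every point of $Q_0$. The parameter $N$ plays the role of the number of scan lines. The objective is a safe and complete scan of least duration.

**Assumption 4.** $N\ge4$ and $1/N\le\eta\le W\le1$.

**Remark 2.** The condition $1/N\le\eta$ makes neighbouring lines agree to within the tolerance, and is the counterpart of the large-$N$ requirement in [1]. The condition $\eta\le W$ says that $t_z\le1$, so the Z system responds within the time of a full lateral stroke. The condition $W\le1$ selects the case in which the Z system can limit the scan.

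For $r\ge1$, let $m=\lceil r\rceil-1$. Write $\|f_0\|_r\le B$ if the partial derivatives of $f_0$ of orders $1,\dots,m$ are bounded by $B$, and those of order $m$ are Hölder continuous with exponent $r-m$ and constant $B$. Let
$$\mathcal F_r(B)=\{f\text{ 1-Lipschitz}:\ \sup|f-f_0|\le\delta/2\text{ for some }f_0\text{ with }\|f_0\|_r\le B\}.$$
Such a sample consists of a smooth relief $f_0$ and a fine texture that need not be smooth. The class $\mathcal F_1(1)$ contains every sample.

The optimal duration on $\mathcal F_r(B)$ will be shown to have the order
$$\Phi_r=\frac{N}{\sqrt{\sigma_r}}+t_z\,\eta^{-2/r},\qquad \sigma_r=\max\{\eta^{1/r},\,W^{2/(2r-1)}\}. \tag{1}$$

## III. Adaptation Law Design

The scheme tries to cover a square with lines along which the height changes little. These lines can be run quickly, and the slow vertical motion takes place between them. If the attempt fails, the square is divided into four.

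### A. Contour-Learning Controller

Let $\rho$ be the largest number of the form $2^{-j}$ with $\rho\le\min\{1/N,\delta/6\}$. For a dyadic square $Q\subseteq Q_0$ with centre $x_Q$ and side $\sigma=\sigma_Q$, let $Q^*$ be the closed disc of radius $3\sigma$ about $x_Q$, and put
$$\ell=\min\{2\sigma,\ t_z\sqrt\sigma\}.$$
Proposition 2 will show that only squares with $\sigma>\delta/6$ are visited. In particular, $n=\sigma/\rho$ is an integer.

*1) Crawling.* To crawl along a segment, the probe divides it into the fewest equal steps of length at most $\rho$. Each step is made from rest to rest in time at most $2\sqrt\rho$.

A reference height $\bar y$ is stored, initially the first reading. After each step, the reading is compared with $\bar y$. If they differ by more than $5\delta$, the probe pauses for time $t_z$ and that reading becomes the new $\bar y$.

*2) Gradient estimation.* The probe crawls from $x_Q$ to each of the points $x_Q\pm\sigma\mathbf e_i$, $i=1,2$, and back. The readings $y_i^\pm$ at these points give
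$$G_i=\frac{y_i^+-y_i^-}{2\sigma},\qquad\mu=|G| .$$
Orthonormal coordinates $(u,v)$ centred at $x_Q$ are chosen so that $G=(0,\mu)$.

*3) Sweeping.* The admissible line shapes form the convex set
$$\mathcal A=\Big\{\phi\in C^{1,1}[-\sigma,\sigma]:\ \phi(0)=0,\ |\phi'|\le\tfrac18,\ |\phi''|\le\tfrac1{8\sigma}\Big\}.$$
For $k=0,\dots,3n$, define
$$a_k=\min\{k\rho,\sigma\},\quad I_k=[-a_k,a_k],\quad\gamma_k(u)=\big(u,\,-2\sigma+k\rho+\phi_k(u)\big),$$
where $\phi_k\in\mathcal A$ and $\phi_0=0$. Line $k$ is $\gamma_k(I_k)$, so the lines grow from a single point to full length.

The probe crawls to $\gamma_k(0)$. It then runs the line in three rest-to-rest strokes, with $u$ going from $0$ to $a_k$, then to $-a_k$, and back to $0$. Each stroke is as fast as $|\dot u|\le\sqrt\sigma/2$ and $|\ddot u|\le1/2$ allow. A run takes time at most $11\sqrt\sigma$. It obeys Assumption 1, since $|\dot p|\le0.51$ and $|\ddot p|\le0.51+1/32$.

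Let $y_k(u)$ be the readings from the middle stroke. For $k<3n$, the sweep is *aborted* unless
$$|y_k(u)-y_k(u')|\le40\delta\quad\text{for all }u,u'\in I_k\text{ with }|u-u'|\le\ell. \tag{2}$$
The sweep is *finished* once line $3n$ has been run.

In a *straight sweep*, all $\phi_k$ are zero. In a *curved sweep*, after each line $k<3n$ the controller selects any $\psi_k\in\mathcal A$ such that
$$\big|\mu(\psi_k-\phi_k)+y_k-y_k(0)\big|\le4\delta,\qquad\mu|\psi_k-\phi_k|\le24\delta\qquad\text{on }I_k. \tag{3}$$
If there is none, the sweep is aborted. Otherwise the next shape is
$$\phi_{k+1}=\phi_k+\theta(\psi_k-\phi_k),\qquad\theta=\frac{\mu\rho}{24\delta}. \tag{4}$$
Since $|G_i|\le1+\delta/\sigma<7$, one has $\mu<10$ and $\theta<0.1$. Hence $\phi_{k+1}\in\mathcal A$. In both kinds of sweep,
$$|\phi_{k+1}-\phi_k|\le\rho\quad\text{on }I_k. \tag{5}$$

*4) Subdivision.* A *visit* to $Q$ starts at $x_Q$ and proceeds as follows.

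1. Estimate the gradient and attempt a straight sweep.
2. If it is aborted, attempt a curved sweep.
3. Crawl back to $x_Q$.
4. If both sweeps were aborted, take the four children of $Q$ in turn: crawl to the child's centre, visit it, and crawl back.

The proposed scan is the visit to $Q_0$.

**Remark 3.** Problem (3) is a linear feasibility problem. It asks for a smooth curve close to the Newton correction that would move line $k$ onto a height contour. Update (4) takes a small step towards that curve. The scheme uses only $N$, $\eta$, $t_z$, $K$ and the readings. Computation time is not counted in the duration.

### B. Performance Analysis

Assumptions 1–4 are in force in all the theorems.

**Theorem 1.** On every sample and for all admissible reading errors, the proposed scan terminates and is safe and complete.

**Theorem 2.** Let $r\ge1$ and $B>0$. There are constants $c,C>0$, depending only on $r$, $B$ and $K$, such that:

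1. the proposed scan has duration at most $C\Phi_r$ on every $f\in\mathcal F_r(B)$;
2. there is an $f\in\mathcal F_r(B)$ on which every safe and complete scan, even one designed with knowledge of $f$, has duration at least $c\Phi_r$.

The hardest sample in Theorem 2 depends on $\eta$ and $W$. On a fixed relief, the same scheme can be considerably faster.

**Theorem 3.** Every complete scan has duration at least $N/16$. Suppose that $|f-f_0|\le\delta$ on $Q_0^*$, and let $T$ be the duration of the proposed scan. The following hold with $C$ depending only on $f_0$ and $K$.

1. If $f_0$ is $C^2$ and its critical points in $Q_0$ are nondegenerate, then $T\le CN$.
2. Let $E$ be a finite union of rectifiable arcs. If $f_0$ equals one of finitely many polynomials on each component of $Q_0^*\setminus E$, then $T\le C\big(N+W^{-1}\log(2/W)\big)$.

*Proof of Theorems 1–3.* See Appendix. ∎

**Remark 4.** The nondegeneracy condition in part 1 of Theorem 3 is open and dense in $C^2$. For such a relief, and within Assumption 4, the Z system therefore has no effect on the order of the duration. Part 2 admits edges, corners and plateaus at the cost of at most a logarithmic factor. Safety requires none of these properties.

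## IV. Comparison with Scan Rate Adaptation

### A. Limit of Preassigned Patterns

Two scans $p_1,p_2$ have the *same pattern* if $p_i=\Gamma\circ\tau_i$ on $[0,T_i]$ for one continuous curve $\Gamma:[0,1]\to\mathbb R^2$ and continuous nondecreasing surjections $\tau_i:[0,T_i]\to[0,1]$. A scheme that adapts only the rate, such as that of [1], uses the same pattern on all samples.

**Theorem 4.** Let $f_1,f_2$ be $C^2$ samples with bounded second derivatives, whose gradients are linearly independent at some point of $Q_0$. Suppose that two complete scans with the same pattern are safe on $f_1$ and $f_2$, respectively. Then
$$\max\{T_1,T_2\}\ge c\,\Phi_1=c\Big(\frac{N}{\max\{\sqrt\eta,W\}}+\frac1{\eta W}\Big),$$
where $c>0$ depends only on $f_1$, $f_2$ and $K$.

*Proof.* See Appendix. ∎

For a preassigned pattern, the two planes $f_1(x)=x_1$ and $f_2(x)=x_2$ are thus already as hard as the whole Lipschitz class. This remains true when the rate is chosen with full knowledge of the sample. Substituting $W=\eta/t_z$ into Theorems 2–4 gives the following comparison.

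**Corollary 1.** Fix a loop as in Example 1 with $t_z\le1$, and let $\eta=1/N$ with $N\to\infty$. Then the durations have the following orders.

| Method | Samples | Duration |
|---|---|---|
| Any preassigned pattern, any rate law | the worse of the two planes | $\Omega(N^2)$ |
| Proposed scheme | worst case over $\mathcal F_r(B)$ | $\Theta(N^{\max\{1+1/(2r),\,2/r\}})$, optimal |
| Proposed scheme | a fixed piecewise polynomial relief | $O(N\log N)$ |
| Proposed scheme | a fixed $C^2$ relief with nondegenerate critical points | $\Theta(N)$, optimal |

**Remark 5.** More generally, if $N\eta=1$ then $\Phi_1$ has order $N/W$, while the proposed scheme takes time of order $N$ on both planes. The gain is then of order $1/W$. If $W$ is of order one, all these bounds have order $N$ and only a constant factor can be gained.

### B. Two Scenarios

The first sample in [1] is the bent plane $-(15y+70)x$, scanned by a raster along $x$. Each line crosses a height difference of order one. For small $\eta$, (Z1) therefore forces a duration of order at least $N/W$ under any rate law. This sample has a nonsingular Hessian, so after normalisation Theorem 3 gives a duration of order $N$.

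The second sample is a calibration grating, scanned by a spiral. A fixed fraction of the turns cross an edge, so for small $\eta$ the duration is again of order at least $N/W$. If the grating is modelled with a trapezoidal profile, Theorem 3 gives $O(N+W^{-1}\log(2/W))$. The scheme needs neither the pitch nor the orientation of the grating.

## V. Conclusion

Under Assumptions 1–4, the minimax duration of a safe AFM scan over a Hölder class is given by (1) up to constants. A single scheme that learns its pattern line by line attains this order on every such class. With a fixed integral-action loop and $\eta=1/N$, it takes linear time on each generic smooth sample, whereas rate adaptation alone needs quadratic time on one of two planes.

These are scaling results. The constants are large and have not been optimised, the XY system is idealised, and the probe needs room outside the scan area. No simulation or experiment is reported, so the resolution at which the scheme becomes advantageous on a real instrument remains to be determined.

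## Appendix: Proofs of Theorems 1–4

The notation $X\lesssim Y$ means $X\le CY$, where $C$ has the dependence stated in the relevant result. Matrix norms are operator norms.

Call $g:Q^*\to\mathbb R$ a *model* on $Q$ if $|f-g|\le\delta$ on $Q^*$. Every reading taken in $Q^*$ is then within $2\delta$ of $g$. Let $\Lambda_Q\le1$ be the infimum of the Lipschitz constants of all models on $Q$. The square $Q$ is called *regular* if it has a model satisfying at least one of the following conditions:

- (a) for some $\xi\in\mathbb R^2$, the function $g(x)-\xi\cdot x$ has Lipschitz constant at most $12\delta/\ell$;
- (b) $g$ is $C^2$ and $|\nabla g(x_Q)|\ge128\,\sigma\sup_{Q^*}\|D^2g\|$.

Three propositions are stated and proved first. They reduce the upper bounds to counting irregular squares.

**Proposition 1.** If $Q$ is regular and $\sigma_Q>\delta/6$, then one of the sweeps on $Q$ is finished.

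**Proposition 2.** Let $\mathcal V$ be the set of visited squares. Each has side greater than $\delta/6$, and each is either $Q_0$ or a child of an irregular square. With a constant depending only on $K$,
$$T\lesssim\sum_{Q\in\mathcal V}\Big(N\sigma_Q^{3/2}+t_z+\frac{\sigma_Q\Lambda_Q}{W}\Big). \tag{6}$$

**Proposition 3.** For each integer $m\ge1$ and each $A>0$, there is a constant $C$ with the following property. If $P$ is a polynomial of degree at most $m$ and $R$ is a dyadic square, then at most $C\sigma_R/\sigma$ dyadic squares $Q\subseteq R$ of side $\sigma$ satisfy
$$|\nabla P(x_Q)|<A\sigma\sup_{Q^*}\|D^2P\|. \tag{7}$$

### A. Proof of Proposition 1

All the points $\gamma_k(u)$ with $|u|\le\sigma$ lie in $Q^*$.

Suppose first that (a) holds, and put $\omega=12\delta/\ell$. Then $|G_i-\xi_i|\le\omega+2\delta/\sigma$. The $u$-component of $G$ is zero, so that of $\xi$ has magnitude at most $\sqrt2(\omega+2\delta/\sigma)$. On a straight line, for $|u-u'|\le\ell\le2\sigma$, it follows that
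$$|y_k(u)-y_k(u')|\le4\delta+\ell\omega+\sqrt2\,\ell\Big(\omega+\frac{2\delta}\sigma\Big)\le(16+16\sqrt2)\delta<40\delta .$$
Thus the straight sweep is finished.

Now suppose that $g$ satisfies (b) but not (a), and let $M=\sup_{Q^*}\|D^2g\|$. After its linear part at $x_Q$ is removed, $g$ has Lipschitz constant at most $3\sigma M$. Hence $3\sigma M>12\delta/\ell\ge6\delta/\sigma$. Taylor's theorem gives
$$|G-\nabla g(x_Q)|\le\sqrt2\Big(\frac{2\delta}\sigma+\frac{\sigma M}2\Big)\le3\sigma M .$$
Consequently $\mu\ge125\sigma M>0$, and $|\nabla g-G|\le6\sigma M$ on $Q^*$. In the coordinates $(u,v)$, this yields
$$|g_u|\le\frac\mu{20},\qquad|g_v-\mu|\le\frac\mu{20},\qquad\|D^2g\|\le\frac\mu{125\sigma}\qquad\text{on }Q^*. \tag{8}$$

Consider the curved sweep. For $|u|\le\sigma$, let $H_k(u)=g(\gamma_k(u))-g(\gamma_k(0))$. It is shown by induction that line $k$ is reached and
$$|H_k|\le16\delta\quad\text{on }I_k. \tag{9}$$
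This is trivial for $k=0$. Assume it for some $k<3n$. Since $y_k-y_k(0)$ is within $4\delta$ of $H_k$ on $I_k$, test (2) is passed.

To see that (3) is feasible, take $\psi=\phi_k-H_k/\mu$. Then $\psi(0)=0$, and by (8),
$$|\psi'|=\Big|\phi_k'\Big(1-\frac{g_v}\mu\Big)-\frac{g_u}\mu\Big|\le\frac1{160}+\frac1{20}<\frac18,$$
$$|\psi''|=\Big|\phi_k''\Big(1-\frac{g_v}\mu\Big)-\frac{D^2g[\gamma_k',\gamma_k']}\mu\Big|\le\frac1{160\sigma}+\frac{65}{64}\cdot\frac1{125\sigma}<\frac1{8\sigma}.$$
Thus $\psi\in\mathcal A$, and it satisfies both inequalities in (3). Line $k+1$ is therefore reached.

Whichever solution $\psi_k$ is selected, $\mu(\psi_k-\phi_k)=-H_k+w$ on $I_k$ with $|w|\le8\delta$. Fix $u\in I_k$. The mean value theorem in the $v$ direction and (8) give $\lambda,\lambda'\in[0.95,1.05]$ such that
$$H_{k+1}=H_k+\lambda\mu\big(\rho+\theta(\psi_k-\phi_k)\big)-\lambda'\mu\rho=(1-\theta\lambda)H_k+\theta\lambda w+(\lambda-\lambda')\mu\rho .$$
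Since $0\le\theta\lambda\le1$ and $8\theta\delta=\mu\rho/3$,
$$|H_{k+1}(u)|\le16\delta-\Big(\frac\lambda3-0.1\Big)\mu\rho\le16\delta-0.21\mu\rho .$$
Moreover, (8) gives $|H_{k+1}'|\le(0.05+1.05/8)\mu<0.19\mu$ on $[-\sigma,\sigma]$. Every point of $I_{k+1}$ is within $\rho$ of $I_k$, so (9) holds for $k+1$. ∎

### B. Proof of Proposition 2

If $\sigma\le\delta/3$, the constant $f(x_Q)$ is a model satisfying (a). By Proposition 1, only irregular squares are subdivided, and subdivision stops no later than the generation with $\delta/6<\sigma\le\delta/3$.

Consider the visit to $Q$, excluding the visits to its children. The probe crawls along at most 21 segments in $Q^*$, each of length at most $3\sigma$. Here the steps joining the points $\gamma_k(0)$ of one sweep count as one segment. The probe also runs at most $2(3n+1)$ lines. These motions take time $\lesssim n\sqrt\sigma\lesssim N\sigma^{3/2}$, because $N\eta\ge1$ implies $1/\rho\lesssim N$.

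At two consecutive pauses on a segment, the readings differ by more than $5\delta$. The values of any model at these points differ by more than $\delta$. Each segment therefore has at most $1+3\sigma\Lambda_Q/\delta$ pauses. Since $t_z/\delta=100K/W$, summation gives (6). ∎

### C. Proof of Proposition 3

Let $Q$ satisfy (7), and let $M=\sup_{Q^*}\|D^2P\|>0$. Then $|\nabla P|\le(A+1)\sigma M$ on $Q$. Some second derivative $\partial_j\partial_iP$ has supremum norm at least $M/2$ on $Q^*$.

Rescale $Q$ to unit size. By the equivalence of norms on polynomials of degree at most $m$, the mean of $|\partial_j\partial_iP|$ over $Q$ is at least $2c_mM$, with $c_m>0$ depending only on $m$. This function is at most $M$, so it exceeds $c_mM$ on a subset of $Q$ of area at least $c_m\sigma^2$. That subset lies in
$$E_{ij}=\{x\in R:|\partial_j\partial_iP(x)|>\lambda|\partial_iP(x)|\},\qquad\lambda=\frac{c_m}{(A+1)\sigma}.$$

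On a line parallel to the $j$th axis, $\partial_iP$ is a polynomial $w(t)$ of degree at most $m$. If $w$ is constant, the line misses $E_{ij}$. Otherwise $w'/w=\sum_k(t-t_k)^{-1}$, where the $t_k$ are the complex roots. Thus $|w'|>\lambda|w|$ only within distance $m/\lambda$ of a root, which is a set of length at most $2m^2/\lambda$.

By Fubini's theorem, each of the four sets $E_{ij}$ has area $\lesssim\sigma_R\sigma$. Dividing by $c_m\sigma^2$ gives the result. ∎

### D. Proof of Theorem 1

Termination follows from Proposition 2.

*Completeness.* The squares with a finished sweep cover $Q_0$. Let $(u,v)$ be a point of such a square, so that $|u|,|v|\le\sigma/\sqrt2$. For $n\le k\le3n$, one has $u\in I_k$. Over this range, the $v$-coordinate of $\gamma_k(u)$ starts at or below $-7\sigma/8$ and ends at or above $7\sigma/8$. By (5), it changes by at most $2\rho$ per line. Some line therefore passes within $\rho\le1/N$ of $(u,v)$.

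*Safety.* Call a crawling step or an entire line run a *move*. The first claim is that
$$|d(t)-d(t')|\le44\delta\quad\text{if }t,t'\text{ belong to one move and }|t-t'|\le t_z. \tag{10}$$
This is clear for steps and for line 0. On line $k+1$, the corresponding coordinates satisfy $|u-u'|\le\ell$. Their nearest points $\bar u,\bar u'$ in $I_k$ satisfy the same inequality. By (5),
$$|\gamma_{k+1}(u)-\gamma_k(\bar u)|\le4\rho\le\delta,$$
and likewise for $u'$. Line $k$ passed test (2), so the true heights at $\gamma_k(\bar u)$ and $\gamma_k(\bar u')$ differ by at most $42\delta$. The Lipschitz bound gives (10).

A line run ends where it began. Hence every move starts at the initial point or at the end of the latest step. By the pause rule, the height there is within $6\delta$ of the current $\bar y$.

Now let $0<t'-t\le t_z$ and $d(t)\ne d(t')$. Since $d$ is constant during pauses and outside $[0,T]$, the interval may be shrunk until both endpoints belong to moves. It contains no pause, because a pause would fill it entirely. If the two moves coincide, (10) applies.

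Otherwise, let $t_1$ be the end of the first move and $t_2$ the start of the second. Moves start at both of these times under the same $\bar y$, so $|d(t_1)-d(t_2)|\le12\delta$. Therefore
$$|d(t)-d(t')|\le(44+12+44)\delta=\eta/K,$$
and the scan is safe by (Z2). ∎

### E. Proof of Theorem 2, Upper Bound

Let $f_0$ be the relief of $f$. It is a model on every square. Definition (1) gives $\sigma_r^{r-1}\le\max\{\eta/\sigma_r,\,W/\sqrt{\sigma_r}\}$. Hence, for $\sigma\le\sigma_r$,
$$\frac\delta\ell\gtrsim\max\Big\{\frac\eta\sigma,\frac W{\sqrt\sigma}\Big\}\ge\Big(\frac{\sigma_r}\sigma\Big)^{1/2}\sigma_r^{r-1}. \tag{11}$$
The terms of (6) are estimated in turn. Sums over $\sigma$ run over dyadic side lengths.

*1) Lateral term for $r\le2$.* Subtract from $f_0$ its linear part at $x_Q$, or nothing if $r=1$. The remainder has Lipschitz constant $\lesssim\sigma^{r-1}$ on $Q^*$. By (11), condition (a) holds once $\sigma/\sigma_r$ is below a small constant. Therefore
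$$\sigma_Q\gtrsim\sigma_r\ge\max\{\eta^{1/r},W^2\}\quad\text{for all }Q\in\mathcal V\qquad(1\le r\le2). \tag{12}$$
There are at most $\sigma^{-2}$ squares of side $\sigma$, so $\sum_{\mathcal V}\sigma_Q^{3/2}\lesssim\sigma_r^{-1/2}$.

*2) Lateral term for $r>2$.* Let $\sigma'$ be the largest dyadic side not exceeding $c_1\sigma_r$, where $c_1\le1$ will be chosen. Take a dyadic square $R$ of side $\sigma'$. Let $P$ be the Taylor polynomial of $f_0$ of degree $m=\lceil r\rceil-1$ at $x_R$. For dyadic $Q\subseteq R$,
$$|\nabla f_0-\nabla P|+\sigma_Q\|D^2f_0-D^2P\|\le C_1\sigma_r^{r-1}\quad\text{on }Q^*,$$
with $C_1$ independent of $c_1$.

Suppose $Q$ is irregular, and let $M=\sup_{Q^*}\|D^2f_0\|$. The failure of (a) and (11) give $\sigma M\gtrsim c_1^{-1/2}\sigma_r^{r-1}$. Fix $c_1$ so small that this implies $\sigma M\ge2C_1\sigma_r^{r-1}$. Then $\sup_{Q^*}\|D^2P\|\ge M/2$, and the failure of (b) gives
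$$|\nabla P(x_Q)|<128\sigma M+\tfrac12\sigma M\le257\sigma\sup_{Q^*}\|D^2P\| .$$

By Proposition 3, $R$ contains $\lesssim\sigma'/\sigma$ irregular squares of side $\sigma$. Summing over $R$ and passing to children, there are $\lesssim1/(\sigma'\sigma)$ visited squares of each side $\sigma<\sigma'$. Hence
$$\sum_{Q\in\mathcal V}\sigma_Q^{3/2}\lesssim\sum_{\sigma\ge\sigma'}\sigma^{-1/2}+\frac1{\sigma'}\sum_{\sigma<\sigma'}\sigma^{1/2}\lesssim\sigma_r^{-1/2}.$$

*3) Vertical terms.* Put $q=\min\{r,2\}$ and $b=\eta^{1/q}$. Since $\|f_0\|_q\lesssim1$, (12) applies with $q$ in place of $r$. Every visited square thus has side $\gtrsim\max\{b,W^2\}$, and $|\mathcal V|\lesssim b^{-2}$.

Convolve $f_0$ with a smooth, even, compactly supported kernel of unit mass, whose width is a sufficiently small multiple of $b$. The result $g$ is within $\delta/2$ of $f_0$, so it is a model on every square. It satisfies
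$$|\nabla g|\lesssim1,\qquad\|D^2g\|\lesssim b^{q-2},\qquad|\nabla g(x)-\nabla g(x')|\lesssim|x-x'|^{q-1}.$$

For almost every $x\in Q_0$, the visited squares containing $x$ form a chain. Let $\sigma(x)$ be its smallest side. If $\sigma(x)<1$, then $g$ violates (b) on the parent of the smallest square, and so
$$|\nabla g(x)|\lesssim\sigma(x)\,b^{q-2}.$$
This bound is trivial if $\sigma(x)=1$. Also, $\Lambda_Q\lesssim|\nabla g(x)|+\sigma_Q^{q-1}$ whenever $x\in Q$. It follows that
$$\sum_{Q\in\mathcal V}\sigma_Q\Lambda_Q=\int_{Q_0}\sum_{Q\in\mathcal V,\ Q\ni x}\frac{\Lambda_Q}{\sigma_Q}\,dx\lesssim b^{q-2}+\sum_{\sigma\gtrsim\max\{b,W^2\}}\sigma^{q-2}.$$

If $r<2$, the right side is $\lesssim b^{r-2}=\eta b^{-2}$. The last two terms of (6) then contribute $\lesssim t_z\eta^{-2/r}$.

If $r\ge2$, the right side is $\lesssim\log(2/W)$, and $t_z|\mathcal V|\lesssim1/W$. Since $1/W\le N$ and $\sigma_r\le W^{1/r}$, those terms contribute $\lesssim N\log(2/W)\lesssim N\sigma_r^{-1/2}$.

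In both cases, (6) gives $T\lesssim\Phi_r$. ∎

### F. Proof of Theorem 2, Lower Bound

Two elementary facts are needed.

First, take at least two disjoint open discs of radius $2/N$ with centres in $Q_0$. A complete scan comes within $1/N$ of each centre, and it also visits a point outside that disc. It therefore travels at least $1/N$ inside each disc. Using the centres $(4/N)\mathbb Z^2\cap Q_0$ gives
$$T\ge N/16. \tag{13}$$

Second, if $|\ddot w|\le A$ and $h>0$, Taylor's theorem gives the Landau-type inequality
$$|\dot w(t)|\le\frac{|w(t+h)-w(t)|}h+\frac{Ah}2. \tag{14}$$

Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals one for $|x|\le1/4$ and is supported in $|x|<1/2$. For $0<a\le1/2$, let
$$f_a(x)=\beta a^r\sum_{z\in(\mathbb Z+1/2)^2}\chi(x/a-z).$$
For a sufficiently small $\beta=\beta(r,B)>0$, every $f_a$ belongs to $\mathcal F_r(B)$. Each bump has a plateau of radius $a/4$ and is enclosed by a circle of diameter $a$ on which $f_a=0$. At least $\max\{4,a^{-2}/4\}$ bumps lie in $Q_0$. Choose $C_0\ge32$ such that $\beta C_0>K(1+\sqrt{C_0})$.

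*First term of $\Phi_r$.* Take $a=C_0\sigma_r$. If $a>1/2$, then (13) already gives $T\gtrsim N\sigma_r^{-1/2}$ on every sample. Otherwise, consider $f_a$. The inequalities $\eta\le\sigma_r^r$ and $W\le\sigma_r^{r-1/2}$ imply
$$\beta a^r>K(\eta+W\sqrt a).$$

Suppose that a safe scan is on a plateau at time $t$. By (Z1), $d$ stays positive on $[t,t+\sqrt a]$, so the probe stays inside the enclosing circle. Then (14) with $h=\sqrt a$ gives $|\dot p(t)|\le2\sqrt a$.

Since $a\ge32\eta\ge32/N$, the plateaus in $Q_0$ together contain $\gtrsim N^2$ disjoint discs of radius $2/N$. A complete scan spends time at least $1/(2N\sqrt a)$ in each. Hence $T\gtrsim N\sigma_r^{-1/2}$.

*Second term of $\Phi_r$.* Take $a=C_0\eta^{1/r}$. If $a>1/2$, then $t_z\eta^{-2/r}\lesssim1$ and (13) suffices. Otherwise, a complete scan of $f_a$ visits every plateau in $Q_0$. Between its first visits to successive plateaus, it descends from height $\beta a^r\ge2K\eta$ to zero. By (Z1), each descent takes time at least $t_z$. Hence $T\gtrsim t_za^{-2}\gtrsim t_z\eta^{-2/r}$.

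Choosing the sample that corresponds to the larger term proves the result. ∎

### G. Proof of Theorem 3

The first statement is (13). Since $\Lambda_Q\le1$ and $\sigma_Q>\delta/6$, (6) implies
$$T\lesssim\sum_{Q\in\mathcal V}\big(N\sigma_Q^{3/2}+\sigma_Q/W\big). \tag{15}$$
Moreover, $f_0$ is a model on every square, because $Q^*\subseteq Q_0^*$.

For part 1, nondegeneracy and compactness give a finite nonempty set $Z$ such that $|\nabla f_0(x)|\gtrsim\operatorname{dist}(x,Z)$ on $Q_0$. One may take the critical points in $Q_0$, or any single point if there are none. On an irregular square, $f_0$ violates (b), so the centre of the square is within distance $\lesssim\sigma$ of $Z$. Each generation therefore has $\lesssim1$ visited squares. By (15), $T\lesssim N+1/W\le2N$.

For part 2, the arcs of $E$ have finite length, so $\lesssim1/\sigma$ squares of side $\sigma$ have $Q^*\cap E\ne\emptyset$. For any other square, $f_0$ agrees on $Q^*$ with one of the finitely many polynomials. Proposition 3 with $R=Q_0$ shows that $\lesssim1/\sigma$ of these squares are irregular.

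Each generation thus contributes $\lesssim N\sqrt\sigma+1/W$ to (15). By (12) with $r=1$, there are $\lesssim\log(2/W)$ generations. Summation gives the result. ∎

### H. Proof of Theorem 4

By the inverse function theorem, there are a disc $U\subset Q_0$ and a constant $c_1>0$ such that
$$\max_{i=1,2}|f_i(x)-f_i(x')|\ge c_1|x-x'|\qquad\text{for }x,x'\in U. \tag{16}$$

Let $h_0>0$ be sufficiently small in terms of $U$, and let $1/N\le h\le h_0$. Take a grid of spacing $3h$ in the concentric disc of half the radius. By completeness, the common pattern has a point within $h$ of each grid point. This gives points $z_0,\dots,z_J\in U$, listed in their order along the pattern, that are pairwise at least $h$ apart, with $J\gtrsim h^{-2}$. Both scans pass through them in this order.

Put $C_2=\max\{1,2K/c_1\}$. If $C_2\eta>h_0$, then $\Phi_1\lesssim N$ and (13) suffices. Assume from now on that $C_2\eta\le h_0$.

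The signals $d_i=f_i\circ p_i$ satisfy $|\ddot d_i|\lesssim1$. Applying (14) with step $\sqrt\eta$ and using (Z1) gives $|\dot d_i|\lesssim\sqrt\eta+W$. With $h=1/N$, (16) yields
$$N\lesssim\sum_{j=1}^J\sum_{i=1}^2|f_i(z_j)-f_i(z_{j-1})|\lesssim(\sqrt\eta+W)(T_1+T_2).$$

Now take $h=C_2\eta$. By (16), for each $j$, one of the two samples changes by at least $2K\eta$ between $z_{j-1}$ and $z_j$. By (Z1), the corresponding scan spends time at least $t_z$ between these points. Hence
$$T_1+T_2\ge Jt_z\gtrsim t_z\eta^{-2}=\frac1{\eta W}.$$
The two estimates together prove the theorem. ∎
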